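\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\sfb}{\mathsf{b}}

\begin{document}

\title{Analytic families of dilations yield a third-order strong converse for entanglement-assisted communication at positive dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta and Wilde proved that the success probability of entanglement-assisted codes decays exponentially at rates above the capacity $C$. Recent work locates the transition from success to failure up to $O(\log n)$ in the message length, where $n$ is the number of channel uses. We reduce this uncertainty to a constant for generic channels. For every finite-dimensional channel and every fixed error $\varepsilon\in(0,1)$ at which the dispersion $V_\varepsilon$ is positive, we prove that a code without feedback carries at most $nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+\frac12\log n+O(1)$ nats. We construct codes that meet this bound whenever a capacity-achieving input of variance $V_\varepsilon$ is nonsingular, meaning that one explicit commutator does not vanish. In particular, the expansion is exact for every channel with a positive definite Choi matrix and nonzero capacity. The converse rests on a Berry--Esseen bound that is uniform over entangled inputs.
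\end{abstract}

\section{Introduction}

Shared entanglement often gives quantum Shannon theory the shape of its classical ancestor. The entanglement-assisted capacity $C$ of a quantum channel is a single-letter maximum of mutual information \cite{BSST}, and the quantum reverse Shannon theorem shows that it is a strong converse rate \cite{BDHSW,BCR}. Gupta and Wilde \cite{GW} found a direct proof, based on the multiplicativity of completely bounded norms. Their main theorem says that the success probability decays exponentially at every fixed rate above $C$. Cooney, Mosonyi, and Wilde \cite{CMW} extended their bound to quantum feedback, and Li and Yao \cite{LY} showed that its exponent is optimal.

An exponent does not say where the transition from success to failure takes place. The question is then to determine $M^*(n,\varepsilon)$, the largest number of messages that can be sent in $n$ channel uses with error at most $\varepsilon$. Datta, Tomamichel, and Wilde \cite{DTW} conjectured the $\sqrt n$ term of $\log M^*$. Berta and Cheng \cite{BC} and Fang and Song \cite{FS} have recently proved the conjecture. The strongest general result that we know is that of Fang and Song: when the dispersion $V_\varepsilon$ is positive,
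\begin{equation}\label{eq:FS}
\log M^*(n,\varepsilon)=nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+O(\log n).
\end{equation}
This determines $M^*$ up to a polynomial factor. They identify the logarithmic term for some channels of zero dispersion, and for covariant channels whose Choi state commutes with the product of its marginals.

More is known in the classical theory. At positive dispersion the third-order term is at most $\frac12\log n+O(1)$, by a theorem of Tomamichel and Tan \cite{TT}. Random codes attain it for nonsingular channels \cite{Pol}, while for singular channels it can be smaller \cite{AW}. For testing between two tensor-power quantum states, Cheng and Liu \cite{CL} proved the converse with $\frac12\log n$, and the logarithmic term was settled in \cite{HT3}. These results on states do not decide the coding problem. There the converse must cover entangled inputs, and the decoder must separate exponentially many noncommuting states.

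\section{Summary of results}

Let $\N$ be a finite-dimensional channel, and let $V_\varepsilon$ be its dispersion, defined in the next section. Our main result, Theorem~\ref{thm:main}, is that whenever $V_\varepsilon>0$,
\begin{equation}\label{eq:main}
\log M^*(n,\varepsilon)\le nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).
\end{equation}
Equality holds if some capacity-achieving input of variance $V_\varepsilon$ is \emph{nonsingular}, in the sense that the pure state $\psi$ of reference, output, and environment satisfies
\begin{equation}\label{eq:nonsing}
[\,\log\psi_E-\log\psi_R,\ \psi_{RE}\,]\neq0 .
\end{equation}
Both hypotheses hold for every $\varepsilon$ if the Choi matrix is positive definite and $C>0$. On this open and dense set of channels, $M^*(n,\varepsilon)$ is therefore determined up to a constant factor. We do not determine the logarithmic term in the singular case.

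The proof has the following steps.

\begin{enumerate}
\item We split the channel into irreducible blocks, as Fang and Song \cite{FS} do. The meta-converse of Matthews and Wehner \cite{MW} then reduces the problem to testing a product of irreducible channels against a channel with constant output.

\item We place the Stinespring isometry in an analytic family. This adapts complex interpolation, familiar in the study of sandwiched R\'enyi divergences \cite{Beigi}. Subharmonicity shows that empirical averages are concentrated in an optimal input.

\item Integrating over the family gives a Berry--Esseen bound for entangled inputs, with error $O(n^{-1/2})$. The starting inequality is a channel counterpart of the harmonic-mean bound of \cite{CL}. We use no universal symmetric states, whose polynomial factors contribute to the remainder in \eqref{eq:FS}.

\item For achievability we use position-based coding \cite{AJW}, with a decoder adapted to a truncated purification. Condition \eqref{eq:nonsing} saves a factor $\sqrt n$ in the pairwise error.

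\item A weighted net of output states, following Tomamichel and Tan \cite{TT}, completes the converse.
\end{enumerate}

\section{Notation and Definitions}

All systems are finite-dimensional and logarithms are natural. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_p$ for Schatten norms, $H$ for the von Neumann entropy, and $\Phi$ for the standard normal distribution function. For numbers or positive operators, $X\lesssim Y$ means $X\le cY$. Here and below, $c>0$ is a constant that may change from line to line. It does not depend on $n$, on the code, or on summation indices.

For a vector $\xi$, the reduced operator of $|\xi\rangle\langle\xi|$ on a system $E$ is $\xi_E$. For positive weights $c_x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big(\sum_x\xi_x\Big)_E\le\Big(\sum_xc_x\Big)\sum_xc_x^{-1}(\xi_x)_E .
\end{equation}

An entanglement-assisted code consists of a shared state, an encoding channel for each of $M$ equiprobable messages, and a measurement on the $n$ outputs and the receiver's share. There is no feedback. Its average success probability is $p_{\rm succ}$, and $M^*(n,\varepsilon)$ is the largest $M$ for which $p_{\rm succ}\ge1-\varepsilon$ is possible.

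Let $S:A\to B\otimes E$ be a Stinespring isometry of $\N$ with minimal $E$, and let $\N^c$ be the complementary channel. Applying $S$ to a purification of an input $\rho$ gives a unit vector $\psi$ on $RBE$. With logarithms taken on supports, let $I(\rho)$ and $V(\rho)$ be the mean and variance in $\psi$ of
\begin{equation}\label{eq:L}
L=\log\psi_E-\log\psi_R-\log\psi_B .
\end{equation}
Since $(\log\psi_E)\psi=(\log\psi_{RB})\psi$, these are the mutual information and its variance. Then $C=\max_\rho I(\rho)$. Let $V_-$ and $V_+$ be the minimum and maximum of $V(\rho)$ over capacity-achieving inputs. Set $V_\varepsilon=V_-$ for $\varepsilon\le\frac12$ and $V_\varepsilon=V_+$ for $\varepsilon>\frac12$.

For a state $\sigma$ on $B$, define
\[
I(\rho;\sigma)=H(\rho)-H(\N^c(\rho))-\Tr\N(\rho)\log\sigma=I(\rho)+D(\N(\rho)\|\sigma).
\]
This is concave in $\rho$, because the first two terms form a conditional entropy. Fix a capacity-achieving input $\rho_*$ and put $\sigma_*=\N(\rho_*)$. For $\rho_t=(1-t)\rho_*+t\rho$, concavity gives $C\ge I(\rho_t)\ge(1-t)C+tI(\rho;\N(\rho_t))$. Letting $t\searrow0$, we recover the standard fact that
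\begin{equation}\label{eq:saddle}
I(\rho;\sigma_*)\le C\qquad\text{for all }\rho .
\end{equation}
In particular, we may restrict $B$ so that $\sigma_*$ is faithful, that is, positive definite.

\section{Bounding the success probability with irreducible channels}

Call a channel \emph{irreducible} if $SK=K'S$, with $K$ Hermitian on $A$ and $K'$ Hermitian on $E$, forces $K$ to be a scalar. If a nonscalar $K$ exists, the channel destroys all coherence between its eigenspaces. By induction on the dimension,
\begin{equation}\label{eq:blocks}
A=\bigoplus_iA_i,\qquad\N(X)=\sum_i\N_i(P_iXP_i),
\end{equation}
where $P_i$ projects onto $A_i$ and each $\N_i$ is irreducible, with minimal dilation $S_i$. We call the indices $i$ \emph{letters}.

\begin{lemma}\label{lem:irr}
Consider an irreducible channel, a faithful state $\sigma$, and a Hermitian operator $O$ on $A$. The maximum $C(\sigma,O)=\max_\rho[I(\rho;\sigma)+\Tr\rho O]$ is attained at a unique $\rho$. This state is faithful and depends smoothly on $(\sigma,O)$. With $\alpha=\N^c(\rho)$ and $\Lambda=\log\alpha-\log\sigma$,
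\begin{equation}\label{eq:first}
S^\dagger\Lambda S-\log\rho=C(\sigma,O)-O .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a maximizer has kernel projection $P_0\ne0$. Let $Q_0$ be the kernel projection of $\alpha$, and let $\pi_0=P_0/\Tr P_0$. Along $(1-t)\rho+t\pi_0$, the objective increases by
\[
\big(1-\Tr Q_0\N^c(\pi_0)\big)\,t\log(1/t)+O(t).
\]
Maximality forces $Q_0SP_0=SP_0$. Also $Q_0S(1-P_0)=0$, so $SP_0=Q_0S$, contrary to irreducibility. Thus $\rho$ is faithful, and so is $\alpha$ because $E$ is minimal.

At any faithful $\rho$, the Hessian of $-H$ in a traceless Hermitian direction $\delta$ is $\int_0^1g_s(\rho,\delta)\,ds$, where
\[
g_s(\rho,\delta)=\max_X\big[2\operatorname{Re}\Tr X^\dagger\delta-s\Tr\rho XX^\dagger-(1-s)\Tr\rho X^\dagger X\big].
\]
Let $X'$ be optimal for $(\N^c(\rho),\N^c(\delta))$. The choice $X=S^\dagger X'S$ shows that $g_s(\rho,\delta)\ge g_s(\N^c(\rho),\N^c(\delta))$. At $s=\frac12$ the operator $X'$ is Hermitian. Equality there requires $X'S=SX$ and $\delta=\frac12(\rho X+X\rho)$. Then $X$ is a scalar, and $\delta=0$ because it is traceless. So the objective has a negative definite Hessian. This gives uniqueness, and the implicit function theorem gives smoothness. Equation \eqref{eq:first} is the stationarity condition.
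\end{proof}

We call $O$ the \emph{tilt}. For letter $i$ and zero tilt, denote the maximum by $C_i(\sigma)$ and the maximizer by $\rho_i(\sigma)$. Put
\[
W_i(\sigma)=S_i^\dagger\Lambda(1-S_iS_i^\dagger)\Lambda S_i,\qquad v_i(\sigma)=\Tr\rho_i(\sigma)W_i(\sigma).
\]
By \eqref{eq:first},
\begin{equation}\label{eq:tangent}
(\Lambda-C_i)S_i-S_i\log\rho_i=(1-S_iS_i^\dagger)\Lambda S_i .
\end{equation}
Hence $v_i(\sigma)$ is the variance of $\log\psi_E-\log\psi_R-\log\sigma$ at the input $\rho_i(\sigma)$.

For a word $x=(x_1,\dots,x_n)$ of letters, let $\bS=\bigotimes_kS_{x_k}$ and define
\begin{equation}\label{eq:f}
f_x(\gamma,\sigma)=\max_{\phi,T}\Big[\langle\bS\phi|T|\bS\phi\rangle-e^\gamma\Tr T(\phi_R\otimes\sigma^{\otimes n})\Big]\ge0 .
\end{equation}
Here $\phi$ is a unit vector on a reference $R$ and the $n$ inputs, and $0\le T\le1$ acts on $RB^n$. A reference of the same dimension as the input suffices. The function $f_x$ is nonincreasing in $\gamma$.

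\begin{proposition}\label{prop:meta}
Let $\sigma_G$ be faithful states with weights $w_G>0$ such that $\sum_Gw_G\le1$. For every code and every $\gamma$,
\[
p_{\rm succ}\le e^\gamma/M+\max_x\inf_Gf_x(\gamma+\log w_G,\sigma_G).
\]
\end{proposition}

\begin{proof}
Let $R$ hold a copy of the message and the receiver's share of the entanglement. Let $\varrho_{RA^n}$ be the encoded state, and let $T$ be the test that decoding is correct. The receiver's share is independent of the message, so $\sum_Gw_G\Tr T(\varrho_R\otimes\sigma_G^{\otimes n})\le1/M$. Subtract $e^\gamma$ times the left side from $p_{\rm succ}$. By \eqref{eq:blocks}, measuring the word $x$ at the input changes neither term. For each outcome $x$, keep one term of the sum over $G$ and purify the conditional state.
\end{proof}

\section{Concentration of the optimal input}

In this section and the next, $\sigma$ ranges over a fixed compact set of faithful states, and constants are uniform over that set and over words. Fix $x,\sigma,\gamma$ and an optimal pair $(\phi,T)$ in \eqref{eq:f}. Abbreviate $f=f_x(\gamma,\sigma)$. Write $C_k,\rho_k,W_k,v_k$ for the untilted quantities at site $k$, and put
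\[
\bar C=\sum_kC_k,\qquad v=\frac1n\sum_kv_k .
\]

For one site and any tilt, take $\rho,\alpha,\Lambda$ from Lemma~\ref{lem:irr} and define
\[
S_z=e^{z\Lambda}S\rho^{-z}\qquad(z\in\mathbb C).
\]
This is an isometry for imaginary $z$. Let $Z:A\to BB'A$ be the isometry that appends $\sum_j\sigma^{1/2}|j\rangle_B|j\rangle_{B'}$. It dilates the channel with constant output $\sigma$. We can write $S=\widetilde SZ$ for a unique $\widetilde S:B'A\to E$. With $\tau=\sigma^T\otimes\rho$ on $B'A$, we have $\alpha=\widetilde S\tau\widetilde S^\dagger$. Therefore $U=\tau^{1/2}\widetilde S^\dagger\alpha^{-1/2}$ is an isometry from $E$ to $B'A$, and
\begin{equation}\label{eq:other}
S_z=\alpha^{z+1/2}\,U^\dagger\,\tau^{-z-1/2}Z .
\end{equation}
Given tilts at all sites, put $\bS_z=e^{-z\gamma}\bigotimes_kS_{k,z}$ and $\bZ=\bigotimes_kZ_k$. The subtracted term in \eqref{eq:f} is
\[
q=e^\gamma\|T^{1/2}\bZ\phi\|^2,
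\]
and $q\le1$ because $f\ge0$.

\begin{lemma}\label{lem:conc}
For $0<\theta\le\frac12$,
\begin{equation}\label{eq:crude}
f\le\exp\Big(-\frac{2\theta}\pi(\gamma-\bar C)+cn\theta^2\sqrt v\Big).
\end{equation}
Suppose also that $f\gtrsim1$ and $\bar C-\gamma\lesssim\sqrt n$. Then the following hold.
\begin{enumerate}
\item[(a)] If $O_k$ are Hermitian single-site operators with $\|O_k\|\le1$ and $\Tr\rho_kO_k=0$, then for $\Delta>0$,
\[
\Pr\nolimits_\phi\Big\{\frac1n\sum_kO_k\ge\Delta\Big\}\lesssim e^{-c\sqrt n\Delta^2}.
\]
\item[(b)] If $B_k$ are single-site contractions, and $\Tr(1-B_k^\dagger B_k)\ge b$ on a fixed positive fraction of the sites, then
\[
\Big\|\bigotimes_kB_k\,\phi\Big\|\lesssim e^{-cnb}+e^{-c\sqrt n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a projection on the inputs, and put $F(z)=T^{1/2}\bS_zX\phi$. Then $\|F\|\le1$ on the imaginary axis. The operator $\bZ^\dagger T\bZ$ acts only on $R$, so it commutes with $X$. By \eqref{eq:other}, $\|F\|^2\le q\le1$ on $\operatorname{Re}z=-\frac12$. The three-lines theorem gives $\|F\|\le1$ between these lines. Since $\log\|F\|$ is subharmonic,
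\begin{equation}\label{eq:circle}
\log\|F(0)\|\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log\|F(\theta e^{is})\|\,ds .
\end{equation}

First take $X=1$ and zero tilts. The derivative of $e^{-zC_k}S_{k,z}$ at zero is \eqref{eq:tangent}. Its range is orthogonal to that of $S_{k,0}$, and its norm is $O(\sqrt{v_k})$ because $\rho_k$ is faithful. The higher derivatives arise from it by repeatedly applying a bounded linear map. Hence $\|e^{-zC_k}S_{k,z}\|\le1+c|z|^2\sqrt{v_k}$ for $|z|\le\frac12$. Now \eqref{eq:crude} follows from \eqref{eq:circle} and $f\le\|F(0)\|^2$.

For (a), assume $\Delta\le1$ and $n\ge4$. Take $X=\one\{\sum_kO_k\ge n\Delta\}$ and tilts $\eta O_k$ with $0<\eta\le1$. By Lemma~\ref{lem:irr}, the tilted maxima satisfy $C_k'\le C_k+c_1\eta^2$, where we may take $c_1\ge1$. By \eqref{eq:first}, the derivative of $e^{-zC_k'}S_{k,z}e^{z\eta O_k}$ at zero again has range orthogonal to that of $S_{k,0}$. So this operator has norm at most $1+c|z|^2$. For $\operatorname{Re}z\ge0$ and $|z|\le\frac12$, it follows that
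\[
\log\|F(z)\|\le(\bar C-\gamma+nc_1\eta^2-n\eta\Delta)\operatorname{Re}z+cn|z|^2 .
\]
With $\eta=\Delta/(2c_1)$ and $\theta=n^{-1/2}$, we get $\|F(0)\|\lesssim e^{-c\sqrt n\Delta^2}$. Optimality makes $\phi$ an eigenvector of $\bS^\dagger T\bS-e^\gamma\bZ^\dagger T\bZ$ with eigenvalue $f$. Since $X\bZ^\dagger T\bZ\ge0$,
\[
f\|X\phi\|^2\le|\langle\bS X\phi|T|\bS\phi\rangle|\le\|F(0)\| .
\]
This proves (a).

For (b), assume $b>0$. On the indicated sites let $O_k$ be $1-B_k^\dagger B_k$ divided by its trace, and elsewhere let $O_k=0$. Then $\bigotimes_kB_k^\dagger B_k\le\exp(-b\sum_kO_k)$. Faithfulness gives $\sum_k\Tr\rho_kO_k\gtrsim n$. Apply (a) to the operators $\Tr\rho_kO_k-O_k$, with $\Delta$ a small constant.
\end{proof}

\section{A Berry--Esseen bound for entangled inputs}

\begin{proposition}\label{prop:BE}
Fix $v_0,r_0>0$. If $v\ge v_0$ and $|r|\le r_0$, then
\[
f_x\big(\bar C+r\sqrt{nv},\,\sigma\big)\le\Phi(-r)+O(n^{-1/2}).
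\]
\end{proposition}

\begin{proof}
Put $\gamma=\bar C+r\sqrt{nv}$. We may assume that $n$ is large and that $f\ge\Phi(-r_0)$, so all of Lemma~\ref{lem:conc} applies. Use the tilts
\[
O_k=\eta(W_k-v_k),\qquad\eta=\frac r{2\sqrt{nv}}.
\]
Since $v\ge v_0$, some letter has both frequency $\gtrsim1$ and variance $\gtrsim1$. Call its sites \emph{active}.

\emph{Step 1: decay at an active site.} At each site define the isometry $Y_t=\tau^{it}U\alpha^{-it}S$. We claim that at active sites, for some constant $s_0\in(0,1]$,
\begin{equation}\label{eq:Ydecay}
\|(1-Y_tY_t^\dagger)Y_{t+u}\|_2\gtrsim|u|\qquad(t\in\mathbb R,\ |u|\le s_0).
\end{equation}
The second derivative of $Y_t$ is bounded. So it suffices to bound from below, uniformly in unitaries $w$ on $E$, the distance from $((\log\tau)U-U\log\alpha)wS$ to the operators of the form $UwSK$.

Suppose that this distance vanishes at zero tilt. Then $w^\dagger(U^\dagger(\log\tau)U-\log\alpha)wS=SK$. Hence $K$ is Hermitian, and it is a scalar by irreducibility. Minimality of $E$ now gives $(\log\tau)U=U(\log\alpha+K)$. By \eqref{eq:other}, $S_z=e^{-Kz}S$, so the variance of the letter is zero. This is a contradiction. Compactness and continuity in the tilt prove \eqref{eq:Ydecay}.

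Next, at an active site put $P=SS^\dagger$ and $d(u)=\|e^{iu\Lambda}Pe^{-iu\Lambda}-P\|_2$. This function is even and subadditive. Since $\|(1-P)\Lambda P\|_2\gtrsim1$, we may shrink $s_0$ so that $d(u)\gtrsim|u|$ for $|u|\le s_0$. For $j\ge1$, let $u_j$ minimize $d$ on $[js_0,(j+1)s_0]$. On that interval, $2d(u)\ge d(u-u_j)\gtrsim|u-u_j|$. Thus $d(u)\gtrsim a(u)$, where
\[
a(u)=|u|\ \text{ if }|u|<s_0,\qquad a(u)=\big||u|-u_j\big|\ \text{ if }js_0\le|u|<(j+1)s_0 .
\]

Let $A_k(u)=S_{k,0}^\dagger S_{k,iu}$, and let $\tilde\rho_k$ be the tilted maximizer. Define
\[
\kappa(t,u)=\langle\bS_{it}\phi|\bS_{i(t+u)}\phi\rangle=e^{-iu\gamma}\Big\langle\phi\Big|\bigotimes_k\tilde\rho_k^{\,it}A_k(u)\tilde\rho_k^{\,-it}\Big|\phi\Big\rangle .
\]
At active sites, $\Tr(1-A_k^\dagger A_k)=d(u)^2/2$. By \eqref{eq:first}, the first two derivatives of $e^{-zC_k}S_{k,0}^\dagger S_{k,z}$ at zero are $-O_k+O(\eta^2)$ and $W_k+O(|\eta|)$. Hence for $|u|\le s_0$,
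\begin{equation}\label{eq:Aexp}
A_k(u)=\exp\big(iu(C_k-O_k)-\tfrac12u^2W_k\big)+O(|u|^3+|u|/n).
\end{equation}
In particular, $\|[\log\tilde\rho_k,A_k(u)]\|\lesssim u^2+1/n$ in this range.

Differentiating the tensor product at most twice in $t$ modifies at most two sites in each term. Lemma~\ref{lem:conc}(b) applies to the remaining sites. With $\mathcal E(u)=e^{-cna(u)^2}+e^{-c\sqrt n}$, we obtain
\begin{align}
|\kappa|\lesssim\mathcal E(u),\qquad|\partial_t\kappa|&\lesssim n\,\mathcal E(u)&&\text{for all }t,u,\label{eq:k1}\\
|\partial_t\kappa|+|\partial_t^2\kappa|&\lesssim(1+nu^2)^2\mathcal E(u)&&\text{for }|u|<s_0 .\label{eq:k2}
\end{align}

\emph{Step 2: splitting the output.} We use a multiplier that vanishes at the nonzero frequencies where decay may fail:
\[
m(t)=e^{-t^2}\prod_{j\ge1}(1-t^2/u_j^2).
\]
The product has modulus at most $e^{\pi|t|/s_0}$. So $m$ is even and entire, and $m(0)=1$. On $|\operatorname{Im}t|\le1$, the functions $m,m',m''$ are $O(e^{-c|t|^2})$. For real $|u|\ge s_0$ we have $|m(u)|\lesssim a(u)e^{-cu^2}$, and therefore
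\begin{equation}\label{eq:high}
\int_{|u|\ge s_0}|m(u)|\,\mathcal E(u)\,du\lesssim\frac1n .
\end{equation}
Let $\Psi=\bS\phi$ and
\[
\Psi_\pm=\lim_{\delta\searrow0}\frac1{2\pi}\int\frac{m(t)}{\delta\pm it}\,\bS_{it}\phi\,dt ,\qquad\text{so that}\qquad\Psi_++\Psi_-=\Psi .
\]
In the integral for $\Psi_-$, move $z=it$ to the line $\operatorname{Re}z=-\frac12$. By \eqref{eq:other},
\[
\langle\Psi_-|T|\Psi\rangle=e^{\gamma/2}\langle T\bZ\phi|\chi\rangle,\qquad\chi=\int g(t)\bigotimes_kY_{k,t}\,\phi\,dt,
\]
where $|g(t)|\lesssim e^{-ct^2}$. Cut the last integral into intervals of length $s_0$. The squared norm of each piece is a double integral of $\langle\phi|\bigotimes_kY_{k,t}^\dagger Y_{k,t+u}|\phi\rangle$ with $|u|\le s_0$. By \eqref{eq:Ydecay} and Lemma~\ref{lem:conc}(b), this inner product is $O(e^{-cnu^2}+e^{-c\sqrt n})$. Summing the norms of the pieces gives $\|\chi\|^2\lesssim n^{-1/2}$.

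Expanding $\|T\Psi-\Psi_+\|^2\ge0$ and using $T^2\le T$ gives $\langle\Psi|T|\Psi\rangle\le\|\Psi_+\|^2+2\operatorname{Re}\langle\Psi_-|T|\Psi\rangle$. Consequently,
\begin{equation}\label{eq:split}
f\le\|\Psi_+\|^2+2\sqrt q\,\|\chi\|-q\le\operatorname{Re}\langle\Psi|\Psi_+\rangle+|\langle\Psi_-|\Psi_+\rangle|+O(n^{-1/2}).
\end{equation}

\emph{Step 3: the two parts are nearly orthogonal.} We have
\[
\langle\Psi_-|\Psi_+\rangle=\lim_{\delta\searrow0}\frac1{4\pi^2}\iint\frac{m(t)m(t+u)\,\kappa(t,u)}{(\delta+it)(\delta+i(t+u))}\,dt\,du .
\]
The function $m(t)m(t+u)-m(u)$ vanishes at $t=0$ and $t=-u$. It and its first two $t$-derivatives are $O(e^{-cu^2})$. So its quotient by $t(t+u)$ has $L^1(dt)$ norm $O(e^{-cu^2})$. By \eqref{eq:k1}, replacing $m(t)m(t+u)$ by $m(u)$ costs $O(n^{-1/2})$. It remains to bound $\int|m(u)J(u)|\,du$ uniformly in $\delta$, where
\[
J(u)=\int\frac{\kappa(t,u)\,dt}{(\delta+it)(\delta+i(t+u))}.
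\]

Let $0<|u|<s_0$. The region $|t|>2$ contributes $O(\sup_t|\kappa|)$. On $[-2,2]$, subtract from $\kappa$ its linear interpolant at $t=0$ and $t=-u$. The difference contributes $O(\sup_t|\partial_t^2\kappa|)$. Both poles lie in the upper half-plane, so the integral of the interpolant can be moved to the lower semicircle of radius $2$. There it is $O(\sup_t|\kappa|+\sup_t|\partial_t\kappa|)$. Thus $|J(u)|\lesssim(1+nu^2)^2\mathcal E(u)$ by \eqref{eq:k2}, and this integrates to $O(n^{-1/2})$.

For $|u|\ge s_0$ the poles are separated. Within distance $1/n$ of $t=0$ or $t=-u$, subtract the value of the regular factor at that point. Elsewhere take absolute values. By \eqref{eq:k1}, $|J(u)|\lesssim\mathcal E(u)\log n$. By \eqref{eq:high}, this range contributes $O(n^{-1}\log n)$. Hence $|\langle\Psi_-|\Psi_+\rangle|\lesssim n^{-1/2}$.

\emph{Step 4: the main term.} We have
\[
\langle\Psi|\Psi_+\rangle=\frac12+\frac1{2\pi i}\,\mathrm{p.v.}\!\int m(u)\kappa(0,u)\frac{du}u .
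\]
By \eqref{eq:high}, \eqref{eq:k1}, and $m(u)=1+O(u^2)$, we may restrict to $|u|<s_0$ and replace $m$ by $1$, at a cost $O(n^{-1/2})$.

Now replace each $A_k(u)$ by the exponential in \eqref{eq:Aexp}, one site at a time. These exponentials are contractions, and at active sites they satisfy the hypothesis of Lemma~\ref{lem:conc}(b) with $b\gtrsim u^2$. The total change in $\kappa(0,u)$ is therefore $O((n|u|^3+|u|)\mathcal E(u))$. This again costs $O(n^{-1/2})$.

Let the random variable $D$ be the outcome of measuring $\frac1n\sum_k(W_k-v_k)$ on $\phi$. After the replacement, $\kappa(0,u)$ has become
\[
\mathbb E\exp\big(-iu(r\sqrt{nv}+\eta nD)-\tfrac12nu^2(v+D)\big).
\]
By Lemma~\ref{lem:conc}(a), $\mathbb ED^2\lesssim n^{-1/2}$ and $\Pr\{|D|>v/2\}\lesssim e^{-c\sqrt n}$. On the latter event the principal value integral is $O(n)$, so that event is negligible. For $|D|\le v/2$, Gaussian Fourier inversion gives, up to an exponentially small error,
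\[
\Phi\Big(-\frac{r\sqrt{nv}+\eta nD}{\sqrt{n(v+D)}}\Big)=\Phi\Big(-r\,\frac{1+D/(2v)}{\sqrt{1+D/v}}\Big)=\Phi(-r)+O(D^2).
\]
The choice of $\eta$ has removed the term linear in $D$. Hence $\langle\Psi|\Psi_+\rangle=\Phi(-r)+O(n^{-1/2})$, and \eqref{eq:split} completes the proof.
\end{proof}

\section{Codes that attain the logarithmic term}

For $\Omega>0$ and Hermitian $X$, define
\[
Q_\Omega(X)=\sum_{k,l}\frac{|X_{kl}|^2}{\Omega_k+\Omega_l}=\int_0^\infty\|e^{-t\Omega/2}Xe^{-t\Omega/2}\|_2^2\,dt=\max_{K=K^\dagger}\big[2\Tr KX-2\Tr K^2\Omega\big],
\]
where the sum is in an eigenbasis of $\Omega$. These formulas show that $Q_\Omega^{1/2}$ is a norm, that it is increasing on positive $X$, and that it is decreasing in $\Omega$. The next lemma is a pairwise error bound in the spirit of \cite{CL}, stated so as to allow truncation.

\begin{lemma}\label{lem:oneshot}
Let $\psi$ on $RBE$ arise from one use of a channel on a purified input. Let $\xi,\xi'$ be vectors on $RBE$, let $\nu>0$ be an operator on $E$, and put $\omega=\xi_E+\nu$. For every $M$ there are a code with $M$ messages and an operator $0\le T\le1$ on $RB$ such that $p_{\rm succ}=\langle\psi|T|\psi\rangle$, $\Tr T(\psi_R\otimes\psi_B)=1/M$, and
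\[
\langle\xi|1-T|\xi\rangle\lesssim\|\xi-\xi'\|^2+\Tr\nu+M\,Q_{\omega\otimes\psi_R^{-1}}(\xi'_{RE}).
\]
Here $R$ is restricted to the support of $\psi_R$, and the implied constant is absolute.
\end{lemma}

\begin{proof}
The parties share $M$ copies of the purified input, and the sender transmits the $m$th copy of $A$. Let $F_m$ consist of $E$ and the other $M-1$ copies of $A$. Place $\xi$ on $R_mBE$ and tensor it with the unused pairs. Regard the result as an operator $\Xi_m:F_m\to R^MB$, identifying $F_m$ with its conjugate space. Let $\Xi=(\Xi_1,\dots,\Xi_M)$, with domain $F=\bigoplus_mF_m$, and define $\Xi'$ likewise from $\xi'$. Put
\[
\nu'=(\xi-\xi')_E+\nu,\qquad\omega'=\xi'_E+\nu'\ge\omega/2,
\]
and define operators on $F$ by
\[
N=\bigoplus_m\nu'\otimes\psi_R^{\otimes(M-1)},\qquad G=\Xi'^\dagger\Xi'+N,\qquad D=\bigoplus_m\omega'\otimes\psi_R^{\otimes(M-1)} .
\]
Then $D$ is the block-diagonal part of $G$.

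Let $\lambda_e$ and $r_a$ be the eigenvalues of $\omega'$ and $\psi_R$, and let $\xi'_{ea}\in B$ be the corresponding components of $\xi'$. After summing over the $M-2$ spectator copies, each off-diagonal block contributes
\[
\sum_{e,e',a,a'}\frac{r_ar_{a'}|\langle\xi'_{ea}|\xi'_{e'a'}\rangle|^2}{\lambda_er_{a'}+\lambda_{e'}r_a}=Q_{\omega'\otimes\psi_R^{-1}}(\xi'_{RE})
\]
to $Q_D(G-D)$. The fidelity is attained by a measurement in an orthonormal basis \cite{FC}. If $g_k$ and $d_k$ are the diagonal entries of $G$ and $D$ in that basis, then
\[
\Tr G+\Tr D-2\|G^{1/2}D^{1/2}\|_1=\sum_k(\sqrt{g_k}-\sqrt{d_k})^2\le\sum_k\frac{(g_k-d_k)^2}{d_k}\le2Q_D(G-D).
\]
The last step restricts the variational formula for $Q$ to diagonal $K$.

The operator $\widehat\Xi$ obtained by stacking $\Xi'$ on $N^{1/2}$ has Gram matrix $G$. By Uhlmann's theorem, the left side above equals $\|W\widehat\Xi-D^{1/2}\|_2^2$ for some isometry $W$ into a space containing $F$. Also $\|\widehat\Xi-\Xi\|_2^2=M(2\|\xi-\xi'\|^2+\Tr\nu)$.

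The receiver applies $W$ and reports the index of the summand $F_m$, or $1$ if the outcome lies outside $F$. Reduce the $m$th decoding effect to $R_mB$ by taking its expectation in the unused references, and let $T$ be the average of these operators. The two identities in the statement follow, the second because the effects sum to the identity. Finally, $D^{1/2}$ is block diagonal, so $M\langle\xi|1-T|\xi\rangle\le\|W\Xi-D^{1/2}\|_2^2$. The triangle inequality finishes the proof.
\end{proof}

Fix a nonsingular input $\rho$ with $V(\rho)>0$. For the rest of this section, $\psi$ is the $n$-fold tensor power of its output vector, and each system is restricted to the support of its marginal. Put $\beta=\psi_R\otimes\psi_B$. For an integer $\gamma$, define the commuting integer-valued observables
\[
\sa=\lfloor\log\psi_E\rfloor,\quad\sr=\lfloor\log\psi_R\rfloor,\quad\sj=\lfloor\log\psi_B\rfloor,\quad\sfb=\sr+\sj,\quad\ell=\sa-\sfb-\gamma .
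\]
Then $-2<L-\gamma-\ell<1$, with $L$ as in \eqref{eq:L}. In the state $\psi$, the observable $L$ is a sum of i.i.d.\ variables. The classical Berry--Esseen theorem gives, uniformly in $\gamma$ and $y$,
\begin{equation}\label{eq:local}
\Pr\{\ell=y\}\lesssim n^{-1/2},\qquad\Pr\{\ell>0\}=\Phi\Big(\frac{nI(\rho)-\gamma}{\sqrt{nV(\rho)}}\Big)+O(n^{-1/2}).
\end{equation}
Put $\xi=\one\{\ell>0\}\psi$, $\zeta=\psi-\xi$, and $\hat\xi=\one\{L>\gamma-1\}\psi$. Define
\[
\nu=\begin{cases}\psi_E/n&\text{if }[\psi_{RB},\beta]\ne0,\\ \psi_E/n+(\hat\xi-\xi)_E&\text{if }[\psi_{RB},\beta]=0,\end{cases}\qquad\omega=\xi_E+\nu,\qquad\Theta=\omega\,e^{-\sfb-\gamma}.
\]
By \eqref{eq:local}, $\Tr\nu\lesssim n^{-1/2}$. In the commuting case, $\hat\xi=\Pi\psi$ for a projection $\Pi$ on $E$ that commutes with $\psi_E$.

Truncation can make $\omega$ much smaller than $\psi_E$ in some directions. The next lemma shows that these directions carry little weight near the threshold. For integers $x\ge0$, let
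\[
N_x=(1+e^{-x}\Theta)^{-1},\qquad N_x'=\big(1+(\omega+e^{-x}\psi_E)e^{-\sfb-\gamma-x}\big)^{-1}\le(1+e^{\ell-2x})^{-1}.
\]

\begin{lemma}\label{lem:edge}
We have $\langle\zeta|\Theta|\zeta\rangle\lesssim n^{-1/2}$ and $\|(N_x-N_x')\xi\|^2\lesssim(1+x)^{-2}n^{-1/2}$.
\end{lemma}

\begin{proof}
The compression of $\xi_E$ to $\{\sa=a\}$ is at most $e^{a+1}$, because there the truncation acts only on $RB$. By \eqref{eq:CS}, the compression of $\omega$ is $O(e^a)$. Since $\Theta$ commutes with $\sfb$, it follows that $\|\Theta^{1/2}\one\{\ell=y\}\psi\|^2\lesssim e^yn^{-1/2}$. Summing the norms over $y\le0$ proves the first claim. The same proof works with $\psi_E$ in place of $\omega$.

Let $D=N_x-N_x'$. Since $0\le D\le1$, it suffices to bound $\langle\xi|D|\xi\rangle$.

In the commuting case, $\Pi\xi=\xi$, $[\Pi,\omega]=0$, and $\Pi\psi_E=\hat\xi_E\le2\omega$. On the range of $\Pi$ we therefore have $D\le2e^{-x}N_x\le2e^{-x}(1+\frac12e^{\ell-x})^{-1}$. By \eqref{eq:local}, $\langle\xi|D|\xi\rangle\lesssim(1+x)e^{-x}n^{-1/2}$.

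Now suppose that $[\psi_{RB},\beta]\ne0$. We have $D\le1-N_x'\le(\omega+\psi_E)e^{-\sfb-\gamma-x}$, so $\langle\zeta|D|\zeta\rangle\lesssim e^{-x}n^{-1/2}$. It remains to bound $\langle\psi|D|\psi\rangle$. On $\{\sfb=b\}$, put $t_b=e^{b+\gamma+x}$ and write $D=\sum_{i\ge x}D_{i,b}$, where
\[
D_{i,b}=\big(1+\omega_{i+1}/t_b\big)^{-1}-\big(1+\omega_i/t_b\big)^{-1}\ge0,\qquad\omega_i=\omega+e^{-i}\psi_E .
\]
Since $\omega_i\le e\,\omega_{i+1}$, telescoping in $b$ gives
\begin{equation}\label{eq:tele}
\sum_bD_{i,b}\le1 .
\end{equation}
Let $F_b=(\one\{\sfb=b\}\psi)_E$. Summing over $i\ge x$ proves the lemma once we show that
\begin{equation}\label{eq:goal}
\sum_b\Tr D_{i,b}F_b\lesssim(1+i)^{-3}n^{-1/2}.
\end{equation}

We first bound the cumulative operators $G_b=\sum_{b'\le b}F_{b'}\le\psi_E$. We have $(\one\{\sfb\le b\}\xi)_E\le\omega$ and $(\one\{\sfb=b'\}\zeta)_E\le e^{b'+\gamma+1}$. By \eqref{eq:CS}, $G_b\lesssim\omega+e^{b+\gamma}$. Put $Y=1+\omega_{i+1}/t_b$, and list the eigenvalues $\lambda_k$ of $\psi_E$ in decreasing order. The $k$th eigenvalue of
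\[
Y^{1/2}D_{i,b}Y^{1/2}=1-\big(1+Y^{-1/2}(\omega_i-\omega_{i+1})Y^{-1/2}/t_b\big)^{-1}
\]
is at most $\min\{1,e^{-i}\lambda_k/t_b\}$. For an integer $z\ge0$, the $k$th eigenvalue of $Y^{-1/2}G_{b+z}Y^{-1/2}$ is $O(e^z\min\{t_b,\lambda_k\})$. Von Neumann's trace inequality gives
\begin{equation}\label{eq:cumul}
\sum_b\Tr D_{i,b}G_{b+z}\lesssim e^z\sum_{k,b}\min\{1,e^{-i}\lambda_k/t_b\}\min\{t_b,\lambda_k\}\lesssim(1+i)e^{z-i}.
\end{equation}

We pass from $G_b$ to $F_b$ by smoothing. Let $X_s=\Tr_{RB}[\beta^{is}|\psi\rangle\langle\psi|]$. By Uhlmann's theorem, $\|X_s\|_1$ is the root fidelity of $\psi_{RB}$ and $\beta^{is}\psi_{RB}\beta^{-is}$. For one copy, these two states have trace distance $\gtrsim|s|$ when $s$ is small. Hence $\|X_s\|_1\le e^{-cns^2}$ for $|s|\le s_1$, where $s_1>0$ is a constant.

Choose a nonnegative Schwartz function $h(u)=\int\hat h(s)e^{isu}ds$ with $h\ge1$ on $[-2,2]$ and with $\hat h$ supported in $[-s_1,s_1]$. Then $F_b\le\Tr_{RB}[h(\log\beta-b)|\psi\rangle\langle\psi|]$. For $w>0$, the average $h_w(u)=w^{-1}\int_0^wh(u+y)\,dy$ satisfies
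\[
|\hat h(s)-\hat h_w(s)|\lesssim w|s|,\qquad h_w(u)\lesssim w^{-1}\big(\one\{u<z\}+(1+z)^{-6}\big).
\]
By \eqref{eq:tele}, $\|\sum_bc_bD_{i,b}\|\le1$ whenever all $|c_b|\le1$. Replacing $h$ by $h_w$ in the upper bound for the left side of \eqref{eq:goal} therefore costs at most $c\int w|s|e^{-cns^2}ds\lesssim w/n$. Take $z=\lceil i/2\rceil$. By \eqref{eq:tele} and \eqref{eq:cumul},
\[
\sum_b\Tr D_{i,b}F_b\lesssim w^{-1}(1+i)^{-6}+w/n .
\]
The choice $w=\sqrt n\,(1+i)^{-3}$ gives \eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:ach}
Let $\rho$ be a nonsingular input with $V(\rho)>0$. For all $n$ and $M$ there is a code with
\[
p_{\rm succ}\ge\Phi\bigg(\frac{nI(\rho)+\frac12\log n-\log M}{\sqrt{nV(\rho)}}\bigg)-\frac c{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Take $\gamma=\lfloor\log M-\frac12\log n\rfloor$, and define
\[
\xi'=\sum_{x\ge0}\xi^{(x)},\qquad\xi^{(x)}=\one\{e^x\le\Theta<e^{x+1}\}(1+e^{-x}\Theta)N_x'\,\xi .
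\]
With $N_x$ in place of $N_x'$, this sum would be $\one\{\Theta\ge1\}\xi$. Also $\|N_0'\xi\|^2\le\langle\xi|e^{-\ell}|\xi\rangle\lesssim n^{-1/2}$. Lemma~\ref{lem:edge} therefore gives
\begin{equation}\label{eq:close}
\|\xi-\xi'\|^2\lesssim\|N_0\xi\|^2+\sum_{x\ge0}\|(N_x-N_x')\xi\|^2\lesssim n^{-1/2}.
\end{equation}

We now use nonsingularity. Let $K=\log\psi_E-\log\psi_R$. The Schmidt decomposition across $RE:B$ shows that
\[
\big\|\psi_B^{-1/4}\Tr_{RE}[e^{isK}|\psi\rangle\langle\psi|]\,\psi_B^{-1/4}\big\|_2^2=\Tr e^{isK}\psi_{RE}^{1/2}e^{-isK}\psi_{RE}^{1/2}.
\]
The right side is multiplicative, and for one copy it equals $1-\frac12\|[e^{isK},\psi_{RE}^{1/2}]\|_2^2$. By \eqref{eq:nonsing}, it is at most $e^{-cns^2}$ for $|s|\le s_2$, where $s_2>0$ is a constant. Choose $h$ as in the previous proof, with $s_2$ in place of $s_1$. Put $\Pi_j=\one\{\sj=j\}$ and
\[
B_{j,y}=\Pi_j\Tr_{RE}\big[h(K-j-\gamma-y)|\psi\rangle\langle\psi|\big]\Pi_j .
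\]
Fourier inversion and Minkowski's inequality give, uniformly in $y$,
\begin{equation}\label{eq:gain}
\Big(\sum_je^{-j}\|B_{j,y}\|_2^2\Big)^{1/2}\lesssim\int e^{-cns^2}ds\lesssim n^{-1/2}.
\end{equation}

The vector $\Pi_j\xi^{(x)}$ equals $X\Pi_j\psi$ for an operator $X$ on $RE$ such that $X^\dagger X\lesssim\one\{\ell>0\}(1+e^{\ell-2x})^{-1}$, with $\sj$ set to $j$. Since $|K-(\sa-\sr)|<1$, it follows that
\[
(\Pi_j\xi^{(x)})_B\lesssim\sum_{y>0}(1+e^{y-2x})^{-1}B_{j,y}.
\]
Put $\Omega=\omega e^{-\sr}\le e\,\omega\otimes\psi_R^{-1}$. We have $\xi^{(x)}_{RE}=\sum_j(\Pi_j\xi^{(x)})_{RE}$, and the $j$th term is supported where $\lfloor\log\Omega\rfloor=j+\gamma+x$. Complementary marginals of a vector have the same Hilbert--Schmidt norm. So \eqref{eq:gain} gives
\[
Q_\Omega(\xi^{(x)}_{RE})\le\sum_je^{-j-\gamma-x}\|(\Pi_j\xi^{(x)})_B\|_2^2\lesssim(1+x)^2e^{-\gamma-x}/n .
\]
By \eqref{eq:CS}, $\xi'_{RE}\lesssim\sum_xe^{x/4}\xi^{(x)}_{RE}$. Monotonicity and the triangle inequality for $Q_\Omega^{1/2}$ then give $MQ_\Omega(\xi'_{RE})\lesssim Me^{-\gamma}/n\lesssim n^{-1/2}$. Together with \eqref{eq:close}, Lemma~\ref{lem:oneshot} yields a code for which $\langle\xi|1-T|\xi\rangle\lesssim n^{-1/2}$.

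It remains to control the interference between $\xi$ and $\zeta$. Since $\xi_E\le\omega$, we have $(\omega^{-1/2}\xi)_{RB}\le1$. Hence
\[
\|\Theta^{-1/2}T\xi\|^2\le e^\gamma\Tr T\beta T\le e^\gamma/M\le n^{-1/2}.
\]
By Lemma~\ref{lem:edge} and the Cauchy--Schwarz inequality, $|\langle\zeta|T|\xi\rangle|\lesssim n^{-1/2}$. Therefore
\[
p_{\rm succ}\ge\langle\xi|T|\xi\rangle-2|\langle\zeta|T|\xi\rangle|\ge\|\xi\|^2-O(n^{-1/2}),
\]
and \eqref{eq:local} completes the proof.
\end{proof}

\section{Final steps for the strong converse}

We first note that the exponential strong converse of \cite{GW} is already contained in our bounds, for every channel. By \eqref{eq:saddle}, $C_i(\sigma_*)\le C$ for every letter. At a fixed rate above $C$, apply Proposition~\ref{prop:meta} with the single state $\sigma_*$ and $\gamma=\frac12(nC+\log M)$, and then \eqref{eq:crude} with a small fixed $\theta$. Both terms decay exponentially. The finer estimates give the following.

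\begin{theorem}[Third-order strong converse for entanglement-assisted capacity]\label{thm:main}
Let $\N$ be a finite-dimensional quantum channel, and fix $\varepsilon\in(0,1)$ with $V_\varepsilon>0$. Then
\[
\log M^*(n,\varepsilon)\le nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1),
\]
where the constant depends only on $\N$ and $\varepsilon$. Equality holds if some capacity-achieving input of variance $V_\varepsilon$ is nonsingular. If $\N$ has a positive definite Choi matrix and $C>0$, then $V_\varepsilon>0$ and equality holds for every $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Write $C_i,\rho_i,v_i$ for the quantities of letter $i$ at $\sigma_*$. For a probability distribution $\mu$ on the letters, put
\[
g=C-\sum_i\mu_iC_i\ge0,\qquad y=\sum_i\mu_i\N_i(\rho_i)-\sigma_*,\qquad\delta=g+\|y\|_2 .
\]
The distributions with $\delta=0$ form a polytope $\mathcal P$. It is nonempty. Indeed, by concavity and invariance under block phases, we may take $\rho_*$ block diagonal. The function $I(\,\cdot\,;\sigma_*)$ averages over the blocks, so Lemma~\ref{lem:irr} and \eqref{eq:saddle} force $\rho_*=\bigoplus_i\mu_i\rho_i$ with $\mu\in\mathcal P$. Conversely, each $\mu\in\mathcal P$ gives a capacity-achieving input $\bigoplus_i\mu_i\rho_i$ with variance $\sum_i\mu_iv_i$.

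Hoffman's bound \cite{Hof} says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence for every $\mu$, the number $\sum_i\mu_iv_i$ is within $O(\delta)$ of $[V_-,V_+]$.

Let $G$ range over a cubic lattice of spacing $n^{-1/2}$ in the Hermitian operators on $B$. Put
\[
\sigma_G=\frac{\exp(\log\sigma_*+G)}{\Tr\exp(\log\sigma_*+G)},\qquad w_G=c_0\,e^{-\sqrt n\|G\|_2}.
\]
For a small constant $c_0$, the weights sum to at most one. By Lemma~\ref{lem:irr}, for bounded $G$,
\[
C_i(\sigma_G)=C_i-\Tr G(\N_i(\rho_i)-\sigma_*)+O(\|G\|_2^2),\qquad v_i(\sigma_G)=v_i+O(\|G\|_2).
\]
For a word $x$ of type $\mu$, choose the lattice point $G$ nearest to $c_2y$, where $c_2>0$ is a small constant. These states $\sigma_G$ lie in a fixed compact set of faithful states. The quantities $\bar C$ and $v$ of the pair $(x,\sigma_G)$ satisfy
\begin{equation}\label{eq:net}
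\bar C-\log w_G\le nC-cn\delta^2+O(1+\sqrt n\,\delta),\qquad\operatorname{dist}(v,[V_-,V_+])\lesssim\delta+n^{-1/2}.
\end{equation}

Put $\gamma=nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+K_1$. We claim that for a large constant $K_1$, all large $n$, and all words,
\begin{equation}\label{eq:claim}
f_x(\gamma+\log w_G,\sigma_G)\le1-\varepsilon-n^{-1/2}.
\end{equation}
Let $a=\sqrt{V_+}\,\Phi^{-1}(\varepsilon)$ if $\varepsilon>\frac12$, and $a=1$ otherwise. In \eqref{eq:crude}, take $\theta$ to be a large constant times $n^{-1/2}$. This gives a constant $v_0\in(0,V_\varepsilon/2)$ such that $f_x(\bar C+a\sqrt n,\sigma_G)\le(1-\varepsilon)/2$ whenever $v<v_0$. For such words, \eqref{eq:net} implies $\gamma+\log w_G\ge\bar C+a\sqrt n$. This is immediate if $\varepsilon>\frac12$. If $\varepsilon\le\frac12$, it holds because $v<V_-/2$ forces $\delta\gtrsim1$.

For words with $v\ge v_0$, Proposition~\ref{prop:BE} gives a constant $K_2$ such that
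\[
f_x\big(\bar C+\sqrt{nv}\,\Phi^{-1}(\varepsilon)+K_2,\ \sigma_G\big)\le1-\varepsilon-n^{-1/2}.
\]
Since $V_\varepsilon>0$, the second part of \eqref{eq:net} gives $\sqrt{nv}\,\Phi^{-1}(\varepsilon)\le\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+O(1+\sqrt n\,\delta)$. The expression $-cn\delta^2+O(1+\sqrt n\,\delta)$ is bounded above, so \eqref{eq:claim} follows in this case too.

By Proposition~\ref{prop:meta} and \eqref{eq:claim}, a code with $p_{\rm succ}\ge1-\varepsilon$ has $M\le e^\gamma\sqrt n$. This is the converse. The matching lower bound is Proposition~\ref{prop:ach}, applied with $\log M$ a sufficiently large constant below $nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+\frac12\log n$.

Finally, suppose that the Choi matrix is positive definite and $C>0$. Let $\psi$ be the single-copy output vector of any capacity-achieving input, and let $K=\log\psi_E-\log\psi_R$. If $K$ commuted with $\psi_{RE}$, then $K\psi=K'\psi$ for a Hermitian $K'$ on $B$. Thus $(\log\psi_{RB}-\log\psi_R-K')\psi=0$. Since $\psi_{RB}$ is faithful on $\operatorname{supp}\psi_R\otimes B$, we would get $\psi_{RB}=\psi_R\otimes e^{K'}$ and hence $C=0$. So the input is nonsingular. Its variance is also positive. Otherwise $e^{isK}\psi=e^{isC}\psi_B^{is}\psi$ for all real $s$, which would make $K$ commute with $\psi_{RE}$.
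\end{proof}

\section{Conclusion}

At positive dispersion, an entanglement-assisted code without feedback can exceed the normal approximation by at most $\frac12\log n+O(1)$ nats, however its inputs are entangled. When an optimal input is nonsingular, this amount is attained, and the strong converse threshold is known to within a constant number of bits.

For a classical channel with a diagonal input, \eqref{eq:nonsing} fails exactly when the nonzero transition probabilities from the letters in use depend only on the output. This is the classical notion of singularity \cite{AW}. Some such hypothesis is needed for equality, since there are covariant channels of positive dispersion whose logarithmic term vanishes \cite{FS}. The exact logarithmic term for general singular quantum channels remains to be found.

\end{document}
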